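\documentclass[11pt, reqno]{amsart}

\usepackage{amssymb,latexsym}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{\bf Remark}

\numberwithin{equation}{section}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\baselineskip=16pt

\title[Short proofs in risk-sensitive control]
{Short proofs of two existence theorems in risk-sensitive control of continuous time Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give short proofs of the two infinite horizon existence theorems of Ghosh and Saha for controlled Markov chains with bounded nonnegative running cost. For the discounted cost, with bounded rates, one estimate for an integral operator shows that the HJB equation has exactly one bounded solution tending uniformly to $1$ as the risk parameter tends to $0$. The state space may be countably infinite. For the average cost we assume compact control sets, continuous data, irreducibility, nonexplosion, a Lyapunov condition and a small cost. We show that the cost of a stationary control is a supremum of continuous functions of the control, so it attains its minimum over stationary controls. No eigenfunction or ergodic theorem is used.
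\end{abstract}

\maketitle

\section{\textbf{Introduction and Preliminaries}}

A risk-sensitive controller judges a random cost $Z$ by $\E\exp(\theta Z)$, where $\theta>0$ measures aversion to risk. For continuous time Markov chains the infinite horizon theory of this criterion was developed by Ghosh and Saha \cite{GS}. Their paper has two principal existence theorems. Theorem 3.4 there solves the discounted Hamilton--Jacobi--Bellman (HJB) equation on a finite state space, and Theorem 4.3 produces an optimal stationary control for the average cost. We prove both, under weaker hypotheses and without using any result of \cite{GS}. Each proof takes about a page.

The discounted HJB equation is a differential equation in $\theta$ which is singular at $\theta=0$, where the boundary value is prescribed. In \cite{GS} it is first solved on $(\epsilon,1)$. A stochastic representation then bounds the derivative uniformly in $\epsilon$, the Arzel\`a--Ascoli theorem gives a solution in the sense of distributions, and a verification theorem gives uniqueness. Cutting off the singularity is also the method of \cite{GKP} and \cite{PG}, which allow infinite state spaces; see \cite{GL}, \cite{PP} for other extensions. Guo and Zhang \cite{GZ} treat a much more general model by reducing it to a discrete time problem whose actions are relaxed control functions. Our proof needs no cut-off, no compactness and no probability. After a change of unknown, Picard iteration converges on the whole interval, and the estimate which shows this also gives uniqueness.

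For the average cost, \cite{GS} takes a principal eigenfunction for each control from the multiplicative ergodic theory of Kontoyiannis and Meyn \cite{KM1}, \cite{KM2}, bounds these functions from both sides by hitting time estimates, and passes to a limit. Later proofs construct a solution of the optimality equation. They do so by multiplicative dynamic programming \cite{KP}, \cite{GH}, by a first passage problem on a finite state space \cite{WC}, or by a limit of Dirichlet eigenpairs obtained from a nonlinear Kre\u{\i}n--Rutman theorem \cite{BP}. That route yields more information than the theorem of \cite{GS} asks for. We construct no eigenfunction at all. Two elementary inequalities give a formula for the cost which is visibly lower semicontinuous in the control.

The ingredients are classical. In the discounted case they are uniformization \cite{Serfozo} and Picard iteration with a weight \cite{Bielecki}; an earlier use of uniformization for this criterion is described in the introduction of \cite{GZ}. Our iteration is a relative of the monotone value iteration of \cite{GZ} and of the discrete time recursion in the risk parameter \cite{CS}. In the average case we use the supermultiplicativity argument behind Kingman's decay parameter \cite{Kingman}. The agreement, under a Lyapunov condition, of the average cost with a generalized principal eigenvalue is a known principle \cite{BM}, \cite{BP}. For diffusions, continuity and lower semicontinuity in the control are discussed in \cite{ABS}. What we offer is a short route from these ideas to the two theorems.

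We now describe the model. The state space $S$ is $\{0,1,2,\dots\}$ or a finite initial segment of it. In state $i$ an action $u$ is chosen from a nonempty compact metric space $U_i$. The chain then jumps to $j\ne i$ at rate $\lambda_{ij}(u)\ge0$, and
\begin{equation}\label{diag}
\lambda_{ii}(u)=-\sum_{j\ne i}\lambda_{ij}(u)
\end{equation}
is finite. The running cost $c(i,u)$ is nonnegative, bounded and continuous in $u$. We write $\|\cdot\|$ for the supremum norm, $B(S)$ for the bounded functions on $S$, and $\one$ for the constant function $1$. The following assumptions are numbered as in \cite{GS}. Each result states which of them it uses.

\smallskip
\noindent\textbf{(A1)} For $j\ne i$, the rate $\lambda_{ij}$ is continuous on $U_i$.

\noindent\textbf{(A2)} There is $M\in(0,\infty)$ with $-\lambda_{ii}(u)\le M$ for all $i$ and $u$.

\noindent\textbf{(A3)} For each $i$, the series \eqref{diag} is uniformly convergent on $U_i$.
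\smallskip

A Markov control is a map $\bu(t,i)\in U_i$, measurable in $t$. Let $\mathcal U$ be the set of these. Under (A2) each $\bu\in\mathcal U$ determines a nonexplosive chain $\{X_t\}$ with actions $U_t=\bu(t,X_{t-})$. Its law and expectation for $X_0=i$ are written $\mathbb P_i^{\bu}$ and $\E_i^{\bu}$. The controls which do not depend on $t$ are called stationary. They form the space $\mathcal U_s=\prod_i U_i$, which is compact in the product topology.

\smallskip
\noindent\textbf{Infinite Horizon Discounted Cost Problem:} Given $\alpha>0$ and $\theta\in(0,1)$, minimise over $\mathcal U$
\[
I_\alpha(\theta,i,\bu)=\frac1\theta\log\E_i^{\bu}\exp\Bigl(\theta\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,dt\Bigr).
\]

\noindent\textbf{Infinite Horizon Average Cost Problem:} Given $\theta>0$, minimise over $\mathcal U_s$
\begin{equation}\label{avg}
J^{\bu}(i)=\limsup_{T\to\infty}\frac1T\log\E_i^{\bu}\exp\Bigl(\theta\int_0^T c(X_t,\bu(X_t))\,dt\Bigr).
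\end{equation}

Section 2 treats the first problem; Theorem \ref{disc} there contains Theorem 3.4 of \cite{GS}. Section 3, which can be read independently, treats the second; Theorem \ref{average} contains Theorem 4.3 of \cite{GS}. Section 4 notes the limits of the method.

\section{\textbf{Discounted Cost Case}}

The HJB equation for the discounted problem is
\begin{equation}\label{hjb}
\alpha\theta\frac{dW}{d\theta}(\theta,i)=\inf_{u\in U_i}\Bigl[\theta c(i,u)W(\theta,i)+\sum_j\lambda_{ij}(u)W(\theta,j)\Bigr]
\quad\text{on }(0,1)\times S,
\end{equation}
with the boundary condition
\begin{equation}\label{bc}
\lim_{\theta\to0}\|W(\theta,\cdot)-\one\|=0 .
\end{equation}
By a \emph{solution} we always mean a bounded function which is continuously differentiable in $\theta$ for each $i$. For finite $S$, condition \eqref{bc} just says that $W(\theta,i)\to1$ for each $i$.

The link with the control problem is the usual verification argument, as in \cite[Theorem 3.1]{GS}. We include it for completeness. It plays no part in our proof of existence and uniqueness.

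\begin{thm}\label{verif}
Assume {\rm(A1)--(A3)}, and let $W$ be a solution of \eqref{hjb}--\eqref{bc}. Then $\theta^{-1}\log W(\theta,i)=\inf_{\mathcal U}I_\alpha(\theta,i,\bu)$. The infimum in \eqref{hjb} is attained by a measurable map $\bu^*(\theta,i)$, and the control $U_t=\bu^*(\theta e^{-\alpha t},X_{t-})$ is optimal.
\end{thm}

\begin{proof}
Let $H(\theta,i,u)$ be the bracket in \eqref{hjb}. It is continuous in $(\theta,u)$ by (A1) and (A3). A continuous function on the product of a metric space and a compact metric space has a Borel minimiser in the second variable \cite[Proposition 7.33]{BS}, which gives $\bu^*$. Put $\theta_t=\theta e^{-\alpha t}$ and $\Psi_t=\exp\int_0^t\theta_sc(X_s,U_s)\,ds$. For any $\bu\in\mathcal U$, Dynkin's formula gives
\[
\E_i^{\bu}[\Psi_TW(\theta_T,X_T)]-W(\theta,i)
=\E_i^{\bu}\int_0^T\Psi_t\Bigl[H(\theta_t,X_t,U_t)-\inf_uH(\theta_t,X_t,u)\Bigr]dt .
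\]
The right side is nonnegative, and it vanishes for the stated control. By \eqref{bc} and bounded convergence, the left side tends to $\exp(\theta I_\alpha(\theta,i,\bu))-W(\theta,i)$ as $T\to\infty$.
\end{proof}

To solve \eqref{hjb} we rewrite it with substochastic coefficients. Put
\[
L=M+\|c\|,\qquad \gamma=\frac L\alpha,\qquad q=\frac{\gamma}{\gamma+1}<1,
\]
and
\[
p_{ij}(\theta,u)=\frac{\lambda_{ij}(u)}L\quad(j\ne i),\qquad
p_{ii}(\theta,u)=1+\frac{\lambda_{ii}(u)+\theta(c(i,u)-\|c\|)}L .
\]
Under (A2) these numbers are nonnegative for $\theta\in(0,1)$, and $1-\theta\le\sum_jp_{ij}(\theta,u)\le1$. Hence the map
\[
G(\theta,f)(i)=\inf_{u\in U_i}\sum_jp_{ij}(\theta,u)f(j),\qquad f\in B(S),
\]
satisfies
\begin{equation}\label{G}
\|G(\theta,f)-G(\theta,g)\|\le\|f-g\|,\qquad \|G(\theta,\one)-\one\|\le\theta .
\end{equation}
Also $\|G(\theta,f)\|\le\|f\|$ and $\|G(\theta,f)-G(\theta',f)\|\le|\theta-\theta'|\,\|f\|$. So the formula
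\[
\T w(\theta)=\theta^{-\gamma}\int_0^\theta\gamma s^{\gamma-1}G(s,w(s))\,ds
\]
defines a map of the Banach space $\mathcal X$ of bounded continuous functions $w:(0,1)\to B(S)$ into itself.

\begin{prop}\label{key}
Assume {\rm(A2)}.

{\rm(i)} The function $W(\theta,\cdot)=e^{\theta\|c\|/\alpha}w(\theta)$ is a solution of \eqref{hjb} if and only if $w\in\mathcal X$ and $\T w=w$.

{\rm(ii)} Let $f,g\in\mathcal X$ and $\epsilon,C\ge0$. If $\|f(\theta)-g(\theta)\|\le\epsilon+C\theta$ for all $\theta$, then
\[
\|\T f(\theta)-\T g(\theta)\|\le\epsilon+qC\theta\quad\text{for all }\theta .
\]
\end{prop}

\begin{proof}
(i) The substitution turns \eqref{hjb} into $\alpha\theta w'+Lw=LG(\theta,w)$, that is,
\[
(\theta^\gamma w)'=\gamma\theta^{\gamma-1}G(\theta,w)
\]
in each coordinate. For a bounded solution, $w'$ is bounded on compact subintervals uniformly in $i$, so $w\in\mathcal X$. Since $\theta^\gamma w(\theta)\to0$ as $\theta\to0$, integration gives $w=\T w$. The converse follows by differentiation.

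(ii) By \eqref{G} the left side is at most $\theta^{-\gamma}\int_0^\theta\gamma s^{\gamma-1}(\epsilon+Cs)\,ds=\epsilon+qC\theta$.
\end{proof}

\begin{thm}\label{disc}
Assume {\rm(A2)}, with $S$ finite or countably infinite. Then \eqref{hjb}--\eqref{bc} has exactly one solution.
\end{thm}

\begin{proof}
Let $w_n=\T^n\one$. By \eqref{G}, $\|w_1(\theta)-w_0(\theta)\|\le q\theta$, so Proposition \ref{key}(ii) gives
\[
\|w_{n+1}(\theta)-w_n(\theta)\|\le q^{n+1}\theta .
\]
Thus $w_n$ converges in $\mathcal X$ to some $w$, and summing gives $\|w(\theta)-\one\|\le\gamma\theta$. The case $C=0$ of (ii) shows that $\T$ is continuous, so $\T w=w$. By (i), $e^{\theta\|c\|/\alpha}w$ solves \eqref{hjb}--\eqref{bc}.

Any other solution corresponds to a fixed point $\tilde w$ of $\T$ for which $\|w(\theta)-\tilde w(\theta)\|$ is bounded and tends to $0$ with $\theta$. Given $\epsilon>0$, this difference is therefore at most $\epsilon+C\theta$ on $(0,1)$ for some $C$. Applying (ii) $n$ times improves the bound to $\epsilon+q^nC\theta$. Letting $n\to\infty$ and then $\epsilon\to0$ gives $\tilde w=w$.
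\end{proof}

Together with Theorem \ref{verif} this settles the control problem.

\begin{cor}
Under {\rm(A1)--(A3)} the discounted value function is $\theta^{-1}\log W$, where $W$ is the solution of \eqref{hjb}--\eqref{bc}, and an optimal Markov control exists.
\end{cor}

\begin{rem}
The proof also gives the error bound $\|w(\theta)-w_n(\theta)\|\le\gamma q^n\theta$, which does not depend on the size of $S$. That the finiteness of $S$ assumed in \cite{GS} can be dropped was already known by other methods; see \cite{GKP}, \cite{GZ}.
\end{rem}

\section{\textbf{Infinite Horizon Average Cost}}

In this section all controls are stationary, and we use two further assumptions.

\smallskip
\noindent\textbf{(A4)} The chain is irreducible under each $\bu\in\mathcal U_s$.

\noindent\textbf{(A5)} There are functions $V:S\to[0,\infty)$ and $\ell:S\to[1,\infty)$, and constants $\delta>0$ and $b\ge0$, such that for all $i\in S$ and $u\in U_i$,
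\begin{equation}\label{lyap}
e^{-V(i)}\sum_j\lambda_{ij}(u)e^{V(j)}\le-\delta\ell(i)+b1_{\{0\}}(i).
\end{equation}

\begin{rem}\label{hyp}
Theorem 4.3 of \cite{GS} assumes (A1)--(A5), $\theta\|c\|<\delta$, and two more conditions. One, called (A6) there, is that the mean hitting time of $0$ is bounded over all initial states and controls. We do not need it. The other is that $\ell$ is unbounded. Taken literally this conflicts with (A2), because the left side of \eqref{lyap} is at least $\lambda_{ii}(u)\ge-M$, which forces $\delta\ell\le M+b$. So either $\ell$ must be allowed to be bounded, or the rates must be allowed to be unbounded. We cover both readings: $\ell$ is arbitrary, and in place of (A2) we assume only that the chain is nonexplosive under each stationary control.
\end{rem}

For $\bu\in\mathcal U_s$ define the Feynman--Kac kernel
\[
P_t^{\bu}(i,j)=\E_i^{\bu}\Bigl[\exp\Bigl(\theta\int_0^tc(X_s,\bu(X_s))\,ds\Bigr)1_{\{X_t=j\}}\Bigr].
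\]
We omit $\bu$ when it is fixed. For all $i,j,k\in S$,
\begin{equation}\label{super}
P_{s+t}(i,j)\ge P_s(i,k)P_t(k,j),\qquad P_1(i,j)>0 .
\end{equation}
The first inequality follows from the Markov property. The second holds under (A4), because $P_1(i,j)\ge\mathbb P_i^{\bu}(X_1=j)$.

Let $S_n=\{i\in S:i\le n\}$, and let $Q_n=Q_n^{\bu}$ be the finite matrix, indexed by $S_n$, with entries
\[
Q_n(i,j)=\lambda_{ij}(\bu(i))+\theta c(i,\bu(i))1_{\{i=j\}} .
\]
We need the following standard form of the Feynman--Kac formula.

\begin{lem}\label{fk}
If the chain is nonexplosive under $\bu$, then $0\le e^{tQ_n}(i,j)\uparrow P_t(i,j)$ as $n\to\infty$.
\end{lem}

\begin{proof}
Let $\zeta_n$ be the exit time from $S_n$. For $i,j\in S_n$, define $R_t(i,j)$ like $P_t(i,j)$ but with the extra factor $1_{\{t<\zeta_n\}}$. Conditioning on the first jump gives
\[
R_t(i,j)=e^{tQ_n(i,i)}1_{\{i=j\}}+\int_0^te^{(t-s)Q_n(i,i)}\sum_{k\in S_n\setminus\{i\}}Q_n(i,k)R_s(k,j)\,ds .
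\]
Hence $R_t'=Q_nR_t$ and $R_0=I$, so $R_t=e^{tQ_n}$. Nonexplosion gives $\zeta_n\uparrow\infty$, and monotone convergence applies.
\end{proof}

\begin{thm}\label{average}
Assume {\rm(A1)}, {\rm(A3)}, {\rm(A4)}, {\rm(A5)} and $\theta\|c\|\le\delta$. Assume also {\rm(A2)}, or just nonexplosion under each stationary control. Then for all $\bu\in\mathcal U_s$ and $i\in S$ the upper limit in \eqref{avg} is a limit, and
\begin{equation}\label{formula}
J^{\bu}(i)=\rho(\bu):=\sup_{t>0}\frac1t\log^+P_t^{\bu}(0,0),
\end{equation}
where $\log^+=\max(\log,0)$. Moreover there is $\bu^*\in\mathcal U_s$ with $J^{\bu^*}(i)=\inf_{\mathcal U_s}J^{\bu}(i)$ for every $i$.
\end{thm}

\begin{proof}
Fix $\bu$ and $i$. Write $\rho=\rho(\bu)$, so that $0\le\rho\le\theta\|c\|$, and let $m_T=\sum_jP_T(i,j)$ be the expectation in \eqref{avg}.

\emph{Lower bound.} Since $c\ge0$, $m_T$ is at least $1$ and is nondecreasing in $T$. For $t>0$ and $T\ge1$, put $k=\lfloor(T-1)/t\rfloor$. By \eqref{super},
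\[
m_T\ge P_{1+kt}(i,0)\ge P_1(i,0)\,P_t(0,0)^k .
\]
Hence $\liminf_{T\to\infty}T^{-1}\log m_T\ge t^{-1}\log^+P_t(0,0)$ for every $t>0$, so this lower limit is at least $\rho$.

\emph{Upper bound.} Put $v=e^V\ge1$ and $\beta=bv(0)$. Multiply \eqref{lyap} by $v$, drop the nonnegative terms with $j\notin S_n$, and use $\theta c\le\delta\ell$. This gives $Q_nv\le\beta1_{\{0\}}$ on $S_n$. By Lemma \ref{fk} we therefore have, on $S_n$,
\[
e^{TQ_n}\one\le e^{TQ_n}v=v+\int_0^Te^{tQ_n}Q_nv\,dt\le v+\beta\int_0^TP_t(\cdot,0)\,dt .
\]
By \eqref{super} and the definition of $\rho$,
\[
P_1(0,i)P_t(i,0)\le P_{t+1}(0,0)\le e^{\rho(t+1)} .
\]
Inserting this and letting $n\to\infty$, we obtain
\[
m_T\le v(i)+\frac{\beta\,T\,e^{\rho(T+1)}}{P_1(0,i)} .
\]
As $\rho\ge0$, it follows that $\limsup_{T\to\infty}T^{-1}\log m_T\le\rho$. This proves \eqref{formula}.

\emph{Existence.} By Lemma \ref{fk},
\[
\rho(\bu)=\sup_{t>0}\,\sup_n\,\frac1t\log^+e^{tQ_n^{\bu}}(0,0).
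\]
The finite matrix $Q_n^{\bu}$ depends continuously on $\bu$, by (A1), (A3) and the continuity of $c$. So $\rho$ is a supremum of continuous functions on the compact space $\mathcal U_s$. It is therefore lower semicontinuous and attains its minimum at some $\bu^*$.
\end{proof}

\begin{rem}
The removal of (A6) admits ordinary queues. Take $S$ infinite, $U_i=[4,5]$, $\lambda_{i,i+1}=1$, $\lambda_{i,i-1}(u)=u$ for $i\ge1$, and no other jumps. Then (A1)--(A5) hold with $V(i)=i\log2$, $\ell=1$, $\delta=1$ and $b=2$, so Theorem \ref{average} applies whenever $\theta\|c\|\le1$. The mean time to reach $0$ from $i$ is at least $i/5$, so (A6) fails.
\end{rem}

\section{\textbf{Conclusion}}

Both infinite horizon existence theorems of \cite{GS} follow from elementary estimates. In the discounted case, averaging over $(0,\theta)$ preserves constants and shrinks the function $\theta$ by the factor $q<1$, which gives existence and uniqueness together. This argument relies on bounded rates and costs. In the average case, the Lyapunov inequality shows that the growth rate of the cost is already seen on paths from $0$ to $0$, and that rate is lower semicontinuous in the control. As in Theorem 4.3 of \cite{GS}, optimality is among stationary controls. We do not obtain the average cost optimality equation or optimality among history dependent controls; for these, under other hypotheses, see \cite{BP} and \cite{GH}.

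\end{document}
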